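# The Exact Sample Path Convergence Time of Stochastic Optimization with Time Average Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller observes i.i.d. random events and must bring a time average objective and $L$ time average constraints within $\varepsilon$ of their targets with probability $1-\delta$. We determine how long this takes as $\delta\to0$. For every bounded system and all but countably many $\varepsilon$, the best coefficient of $\log(1/\delta)$ among causal algorithms that do not depend on $\delta$ is $1/E^*$. Here $E^*$ is the smaller of two explicit exponents, one optimized over convex functions and one over concave functions. It is approached by a max-weight rule with a nonconvex Lyapunov function. With one constraint, finite memory suffices. With two constraints, finite memory can be slower by an arbitrarily large factor. When every event has a feasible option, we also find the exact exponent of the drift-plus-penalty algorithm. With one constraint, no algorithm that converges under every distribution beats it.

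## I. Introduction

Let $w[1],w[2],\ldots$ be i.i.d. random events with law $P$ on a measurable space $W$. In slot $t$, a controller sees $w[t]$ and selects $z[t]=(z_0[t],\ldots,z_L[t])$ from a set $\mathcal A(w[t])\subset\mathbb R^{L+1}$. Write $\bar z[T]=\frac1T\sum_{t=1}^Tz[t]$. The long run problem is

$$\min\ \limsup_{T\to\infty}\bar z_0[T]\quad\text{s.t.}\quad\limsup_{T\to\infty}\bar z_l[T]\le0,\quad l=1,\ldots,L.\tag{1}$$

We assume it is feasible and denote its value by $z^{opt}$.

### A. Convergence time and failure exponent

Given thresholds $c\in\mathbb R^{L+1}$, *failure* at time $T$ is the event

$$\mathcal E_T=\{\bar z_l[T]>c_l\text{ for some }l\in\{0,\ldots,L\}\}.$$

An $\varepsilon$-approximation of (1) corresponds to $c^\varepsilon=(z^{opt}+\varepsilon,\varepsilon,\ldots,\varepsilon)$.

An *algorithm* is a causal, possibly randomized, decision rule. It may depend on $P$ and $c$, but not on a horizon or a confidence level. Its *convergence time* $T(\delta)$ is the least $T_0$ such that $\Pr(\mathcal E_T)\le\delta$ for all $T\ge T_0$. Its *exponent* is $\mathsf e=\liminf_T-\frac1T\log\Pr(\mathcal E_T)$. These definitions give

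$$\limsup_{\delta\to0}\frac{T(\delta)}{\log(1/\delta)}=\frac1{\mathsf e}.\tag{2}$$

### B. The drift-plus-penalty algorithm

The standard method for (1) is drift-plus-penalty [2]. It starts from $Q[1]=0$, chooses $z[t]$ to minimize $Vz_0+\sum_{l\ge1}Q_l[t]z_l$, and updates

$$Q_l[t+1]=\max\{Q_l[t]+z_l[t],0\},\quad l=1,\ldots,L.\tag{3}$$

Wei, Yu and Neely [1] analyzed its sample paths under a slackness condition. With $V=1/\varepsilon$, they obtained an $O(\varepsilon)$-approximation in time $\varepsilon^{-2}\max\{\log^2\frac1\varepsilon\log\frac2\delta,\log^3\frac2\delta\}$. For $L=1$ they obtained $\varepsilon^{-2}\log^2\frac1\delta$.

Their work raises three questions. What is the best possible convergence time? Is one constraint really different from several? Is drift-plus-penalty optimal?

### C. Related algorithms and convergence results

High probability bounds for related online problems appear in [3], [4]. They rest on concentration inequalities and do not identify the coefficient in (2).

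Minimizing a large deviation probability usually leads to a differential game, as in Dupuis and Kushner [5]. Optimal exponents are known for several queue overflow problems [6], [7]. Shimkin [8] bounds the extremal deviation rates of a sample mean when the controller chooses a source before seeing the sample. Van Parys [9] finds an optimal worst-case failure exponent for stochastic subgradient methods. We know of no earlier formula for the optimal exponent of (1).

Two earlier ideas are used below. Our algorithm uses Blackwell's nearest point rule [10], which applies to nonconvex sets. Our converse uses inputs that change law once. Mannor, Tsitsiklis and Yu [11] used such inputs in an adversarial model with sample path constraints. They showed that the hindsight optimum is unattainable in general, and that its convex hull is the best attainable benchmark for one constraint. The one-constraint argument in Theorem 3 follows theirs.

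### D. Contributions and roadmap

For $u\in\mathbb R_+^{L+1}$, define

$$g(u,w)=\min_{z\in\mathcal A(w)}u\cdot(z-c),\qquad\Lambda(u)=\log\mathbb E\big[e^{g(u,w[1])}\big].$$

Let $\Delta$ be the probability simplex in $\mathbb R^{L+1}$. A *scale* is a continuous function $s:\Delta\to(0,\infty)$. Its exponent is

$$E(s)=-\max_{u\in\Delta}\Lambda\big(u/s(u)\big).$$

Our main result, Theorem 1, identifies the optimal exponent as

$$\boxed{E^*=\min\Big\{\sup_{s\text{ convex}}E(s),\ \sup_{s\text{ concave}}E(s)\Big\}.}\tag{4}$$

No slackness condition is needed, and the option sets may be nonconvex. The proof has three steps.

1. A convex scale and a concave scale define two cones. The algorithm keeps the running sums, together with one auxiliary coordinate, near the union of these cones.
2. Failure then forces the auxiliary coordinate to be large. An exponential supermartingale bounds the probability of this.
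3. Conversely, the responses of any algorithm to two-phase inputs define two families of linear functions. Their upper and lower envelopes give a convex and a concave scale.

Theorem 2 shows that finite memory corresponds to linear scales. This loses nothing when $L=1$. Theorem 3 treats drift-plus-penalty and unknown statistics. Section VI computes $E^*$ for the server scheduling problem of [1]. It also shows that causality, finite memory and unknown statistics can each cost an unbounded factor.

## II. Assumptions and Preliminaries

### A. Basic assumption

**Assumption 1.** The map $w\mapsto\mathcal A(w)$ is measurable, with nonempty compact values. There is a constant $B$ such that all options satisfy $\|z\|\le B$ and $\|z-c\|\le B$, in the Euclidean norm.

Linear functions can then be minimized over $\mathcal A(w)$ by a measurable selection. The value $z^{opt}$ is attained in the compact convex closure of the one-slot expectations [2]. The minimax theorem therefore gives

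$$z^{opt}-c_0=\sup_{\lambda\in\mathbb R_+^L}\mathbb E\big[g((1,\lambda),w[1])\big].\tag{5}$$

### B. Properties of the exponents

The function $\Lambda$ need not be convex. However, $g(ru,w)=rg(u,w)$ for $r\ge0$, so $\Lambda$ is convex along each ray. Hence, for fixed $u$ and $E$,

$$\{\sigma>0:\Lambda(u/\sigma)\le-E\}\ \text{is an interval.}\tag{6}$$

These intervals form a band over $\Delta$. Formula (4) asks that the band contain the graph of a convex function and the graph of a concave function.

We extend each scale to $\mathbb R_+^{L+1}$ by $s(ru)=rs(u)$. This preserves convexity and concavity. Let $E_{\rm lin}$ be the supremum of $E(s)$ over linear scales, so that $E_{\rm lin}\le E^*$.

For $c=c^\varepsilon$, we have $\mathbb E[g(u,w[1])]\le-\varepsilon$ on $\Delta$. Hoeffding's lemma, with the constant scale $B^2/\varepsilon$, gives $E_{\rm lin}\ge\varepsilon^2/(2B^2)>0$.

The exponents are nondecreasing in $c$. Write $E^*(c+)=\lim_{\eta\downarrow0}E^*(c+\eta\mathbf1)$, and similarly for the others. By monotonicity, $E^*(c^\varepsilon+)=E^*(c^\varepsilon)$ for all but countably many $\varepsilon$.

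## III. Convergence Time Analysis

### A. Construction of a supermartingale

Suppose the controller computes weights $\theta[t]\in\mathbb R_+^{L+1}$ from the past, and chooses $z[t]$ to minimize $\theta[t]\cdot z$ over $\mathcal A(w[t])$. Define

$$X[T]=\sum_{t=1}^T(z[t]-c),\qquad M[T]=\sum_{t=1}^T\theta[t]\cdot(z[t]-c).$$

Failure means that $X[T]$ has a positive coordinate.

**Lemma 1.** Suppose $\Lambda(\theta[t])\le-E$ always. Then $\Pr(M[T]\ge-b)\le e^{b-ET}$ for all $b$ and $T$. Moreover, with probability at least $1-\delta$,

$$M[T]<\log(1/\delta)-ET\quad\text{for all }T.$$

*Proof.* The increment of $M$ is $g(\theta[t],w[t])$, and $w[t]$ is independent of the past. Thus $e^{M[T]+ET}$ is a nonnegative supermartingale starting at 1. Apply Markov's inequality and the maximal inequality for nonnegative supermartingales. ∎

### B. The two-cone algorithm

Fix a convex scale $s_+$ and a concave scale $s_-$. Define closed convex cones in $\mathbb R^{L+1}\times\mathbb R$ by

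$$K_+=\{(X,M):M\ge0,\ u\cdot X\le s_+(u)M\ \ \forall u\ge0\},$$

$$K_-=\{(X,M):M\le0,\ u\cdot X\le s_-(u)M\ \ \forall u\ge0\}.$$

Let $K=K_+\cup K_-$ and $Y[t]=(X[t],M[t])$, with $Y[0]=0$. In slot $t$, the algorithm does the following.

- Find a point $Y'$ of $K$ nearest to $Y[t-1]$, preferring $K_+$ in a tie. Write $Y[t-1]-Y'=(u,-\sigma)$.
- If $u\ne0$, set $\theta[t]=u/\sigma$. Otherwise set $\theta[t]=\mathbf1/s_+(\mathbf1)$.
- Choose $z[t]\in\mathcal A(w[t])$ to minimize $\theta[t]\cdot z$, and update $Y$.

Each slot requires two convex projections and one linear minimization. The next lemma shows that the weights are well defined.

**Lemma 2.** In every slot, $u\ge0$, and $\sigma$ lies between $s_+(u)$ and $s_-(u)$. Consequently,

$$\Lambda(\theta[t])\le-\min\{E(s_+),E(s_-)\}.$$

*Proof.* Let

$$N_+=\{(u,-\sigma):u\ge0,\ \sigma\ge s_+(u)\},\qquad N_-=\{(u,-\sigma):u\ge0,\ \sigma\le s_-(u)\}.$$

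These are closed convex cones, because $s_+$ is convex and $s_-$ is concave. The polar of $N_\pm$ is $K_\pm$. By the bipolar theorem, the polar of $K_\pm$ is $N_\pm$.

The residual of a projection onto a closed convex cone lies in the polar cone and is orthogonal to the projected point. Writing $Y'=(X',M')$, we get $u\ge0$ and $u\cdot X'=\sigma M'$. There are three cases.

1. If $M'>0$, then $Y'$ is the projection onto $K_+$, so $\sigma\ge s_+(u)$. Also $\sigma M'=u\cdot X'\le s_+(u)M'$. Hence $\sigma=s_+(u)$.
2. If $M'<0$, then $\sigma\le s_-(u)$ and $\sigma M'\le s_-(u)M'$. Hence $\sigma=s_-(u)$.
3. If $M'=0$, then $X'\le0$, so $Y'$ lies in both cones and is the projection onto each. Hence $s_+(u)\le\sigma\le s_-(u)$.

The last assertion follows from (6). ∎

Choose $\rho>0$ with $s_\pm(u)\ge\rho\|u\|$ for all $u\ge0$. Put $\kappa=\sqrt{1+\rho^{-2}}$ and $C=\kappa^2B$.

**Lemma 3.** On every sample path, failure at time $T$ implies $M[T]\ge-C\sqrt T$.

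*Proof.* Lemma 2 gives $\|\theta[t]\|\le1/\rho$, so each increment of $Y$ has norm at most $\kappa B$. The increment is orthogonal to the residual, since

$$u\cdot(z[t]-c)-\sigma\,\theta[t]\cdot(z[t]-c)=0.$$

This also holds when $u=0$, because then $\sigma=0$. Therefore

$$\operatorname{dist}(Y[t],K)^2\le\operatorname{dist}(Y[t-1],K)^2+\kappa^2B^2.$$

So some $(X',M')\in K$ lies within $d=\kappa B\sqrt T$ of $Y[T]$.

Suppose $X_l[T]>0$. If $M'\ge0$, then $M[T]\ge-d$. If $M'<0$, the definition of $K_-$ gives $X'_l\le\rho M'$. By Cauchy–Schwarz,

$$M[T]\ge(M[T]-M')+\frac{X'_l-X_l[T]}{\rho}\ge-\kappa d.\qquad∎$$

### C. A two-phase change of measure

Now fix an arbitrary algorithm whose exponent exceeds $E>0$. Let $\mathcal P$ be the set of laws $\mu$ on $W$ that have a density $d\mu/dP$ with bounded logarithm. For $\mu\in\mathcal P$, define

$$k(\mu)=D(\mu\|P)-E,\qquad g_\mu(u)=\int g(u,w)\,\mu(dw),$$

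where $D$ is relative entropy. Note that $k(\mu)\ge k(P)=-E$.

Run the algorithm on i.i.d. events of law $\mu$, and fix a limit point $x(\mu)$ of $\mathbb E_\mu[X[n]]/n$. Every option satisfies $u\cdot(z-c)\ge g(u,w)$, so

$$g_\mu(u)\le u\cdot x(\mu)\quad\text{for all }u\ge0.\tag{7}$$

**Lemma 4.** Let $\mu,\nu\in\mathcal P$ and $r\ge0$ satisfy $k(\mu)+rk(\nu)\le0$. Put $T=n+\lfloor rn\rfloor$. Under $P_n$, let the events be independent, with law $\mu$ in the first $n$ slots and law $\nu$ afterwards. Then $P_n(\mathcal E_T)\to0$, and

$$u\cdot x(\mu)+r\,g_\nu(u)\le0\quad\text{for all }u\ge0.\tag{8}$$

*Proof.* Let $\ell_n$ be the log likelihood ratio of $P_n$ to the original law over $T$ slots. By the law of large numbers, in $P_n$-probability,

$$\frac{\ell_n}T\to\frac{D(\mu\|P)+rD(\nu\|P)}{1+r}\le E.$$

Choose $E'$ strictly between $E$ and the algorithm's exponent. Then

$$P_n(\mathcal E_T)\le P_n(\ell_n>E'T)+e^{E'T}\Pr(\mathcal E_T)\to0.$$

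We have $X[T]\le0$ outside $\mathcal E_T$, and $\|X[T]\|\le BT$ always. Hence $\mathbb E_n[u\cdot X[T]]\le o(n)$.

By causality, the law of the first $n$ decisions does not depend on $\nu$ or $r$. Therefore

$$\mathbb E_n[u\cdot X[T]]\ge u\cdot\mathbb E_\mu[X[n]]+\lfloor rn\rfloor g_\nu(u).$$

Divide by $n$ and pass to the subsequence defining $x(\mu)$. ∎

The next lemma converts inequalities for changed laws into bounds on $\Lambda$.

**Lemma 5.** Let $s:\Delta\to[0,\infty)$ be continuous, and suppose

$$g_\nu(u)\le s(u)k(\nu)\quad\text{for all }u\in\Delta,\ \nu\in\mathcal P.\tag{9}$$

Then, for each $\eta>0$, the scale $s'=s+\eta/E$ satisfies $E(s')\ge E$ at thresholds $c+\eta\mathbf1$.

*Proof.* Since $k(\nu)\ge-E$, we have $g_\nu(u)-\eta\le s'(u)k(\nu)$. Fix $u$, put $f=(g(u,\cdot)-\eta)/s'(u)$, and take $d\nu$ proportional to $e^f\,dP$. Then $\nu\in\mathcal P$, and

$$\log\int e^f\,dP=\int f\,d\nu-D(\nu\|P)\le k(\nu)-D(\nu\|P)=-E.\qquad∎$$

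### D. The optimal convergence time

**Theorem 1.** Suppose Assumption 1 holds.

(a) For every $0<E<E^*(c)$, there are a two-cone algorithm and a constant $C$ with the following property. For each $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\bar z[T]\le c\quad\text{simultaneously for all }T\ge\left(\sqrt{\frac{\log(1/\delta)}E}+\frac CE\right)^2.$$

(b) Every algorithm has exponent at most $E^*(c+)$.

In particular, for $c=c^\varepsilon$ and all but countably many $\varepsilon>0$,

$$\inf_{\rm algorithms}\ \limsup_{\delta\to0}\frac{T(\delta)}{\log(1/\delta)}=\frac1{E^*(c^\varepsilon)}.$$

*Proof.* (a) Choose $s_\pm$ with $E(s_\pm)\ge E$. Every $T$ in the stated range satisfies $ET-C\sqrt T\ge\log(1/\delta)$. By Lemmas 1 and 2, with probability at least $1-\delta$, all these $T$ have $M[T]<-C\sqrt T$. Lemma 3 then excludes failure.

(b) Suppose the exponent exceeds $E>0$. When $k(\mu)\ne0$, put $a(\mu)=x(\mu)/k(\mu)$. By (7), and by (8) with $r=-k(\mu)/k(\nu)$,

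$$g_\nu(u)\le\big(u\cdot a(\mu)\big)k(\nu)\quad\text{if }\nu=\mu\text{ or }k(\mu)k(\nu)<0.\tag{10}$$

Taking $r=0$ in (8) shows that

$$x(\mu)\le0\ \text{ and }\ g_\mu\le0\quad\text{whenever }k(\mu)\le0.\tag{11}$$

Define

$$s_+(u)=\max\Big\{0,\sup_{k(\mu)>0}u\cdot a(\mu)\Big\},\qquad s_-(u)=\inf_{k(\mu)<0}u\cdot a(\mu).$$

The first function is convex and lower semicontinuous. By (10) with $\nu=P$, it takes values in $[0,B/E]$ on $\Delta$. The second is concave and upper semicontinuous. By (11), it lies between $0$ and $u\cdot a(P)$. A finite convex function on a polytope is upper semicontinuous [12, Theorem 10.2], so both functions are continuous on $\Delta$.

We check (9) for both.

- Let $k(\nu)>0$. For $s_+$, use $s_+(u)\ge u\cdot a(\nu)$ and (10) with $\mu=\nu$. For $s_-$, use (10) for every $\mu$ with $k(\mu)<0$.
- Let $k(\nu)<0$. For $s_-$, use $s_-(u)\le u\cdot a(\nu)$ and (10) with $\mu=\nu$. For $s_+$, use (11), and (10) for every $\mu$ with $k(\mu)>0$.
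- If $k(\nu)=0$, use (11).

Adding a constant on $\Delta$ preserves convexity and concavity. Lemma 5 therefore gives $E^*(c+\eta\mathbf1)\ge E$ for all $\eta>0$, which proves (b). The final statement follows from (2). ∎

## IV. Finite Memory and the Case of One Constraint

An algorithm has *finite memory* if it keeps a state in a finite set, and draws its decision and next state from a fixed distribution given the current state and $w[t]$. Drift-plus-penalty is an example whenever its queues are bounded and integer valued.

For a linear scale $s(u)=a\cdot u$, let $\Theta=\{\theta\ge0:a\cdot\theta=1\}$. Consider the following variant of drift-plus-penalty, which also keeps a queue for the objective.

- Keep $Q[t]\in V\Theta$, and choose $z[t]$ to minimize $Q[t]\cdot z$.
- Project $Q[t]+z[t]-c$ onto $V\Theta$. Round the result to a fixed finite $(1/V)$-net of $V\Theta$ to obtain $Q[t+1]$.

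**Theorem 2.** This finite memory algorithm has exponent at least $E(s)-O(1/V)$. Conversely, every finite memory algorithm has exponent at most $E_{\rm lin}(c+)$.

The proof is in Appendix A. For one constraint, the simplex is a segment, and the following lemma applies. It is a case of the sandwich theorem of Nikodem and Wąsowicz [13], and we include a direct proof.

**Lemma 6.** Let $s_+$ be convex and $s_-$ concave, both continuous on $[0,1]$. Then some affine function lies between $\min(s_+,s_-)$ and $\max(s_+,s_-)$.

*Proof.* If $s_-\le s_+$ everywhere, separate the epigraph of $s_+$ from the hypograph of $s_-$. The separating line is not vertical, since both sets project onto $[0,1]$.

Otherwise, $\{s_+\le s_-\}$ is an interval $[\alpha,\beta]$ with $\alpha<\beta$. Let $\ell$ be the affine function that agrees with $s_+$ at $\alpha$ and $\beta$. On this interval, $s_+\le\ell\le s_-$. Outside it, convexity gives $\ell\le s_+$.

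If $\alpha>0$, the concave function $s_--\ell$ vanishes at $\alpha$ and is nonnegative at $\beta$. Hence $s_-\le\ell$ to the left of $\alpha$. The same argument applies to the right of $\beta$. ∎

**Corollary 1.** If $L=1$, then $E^*=E_{\rm lin}$, so the algorithm of Theorem 2 approaches $E^*$.

*Proof.* Apply Lemma 6 to a convex and a concave scale. By (6), the resulting linear scale $\ell$ has $E(\ell)\ge\min\{E(s_+),E(s_-)\}$. ∎

Example 2 below shows that this fails for $L=2$.

## V. Drift-Plus-Penalty and Unknown Statistics

The best scales depend on $P$. We now consider algorithms that must work without knowing it.

**Assumption 2.** Every $\mathcal A(w)$ contains an option with $z_l\le0$ for all $l\ge1$.

This holds, for instance, in admission control when arrivals can be rejected. Take $c=(c_0,0,\ldots,0)$. The *constrained exponent* of an algorithm is the infimum over $\eta>0$ of its exponent at thresholds $(c_0,\eta,\ldots,\eta)$.

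Call an algorithm *consistent* if it solves (1) in expectation under every i.i.d. law $\mu\in\mathcal P$. That is,

$$\limsup_T\mathbb E_\mu[\bar z_0[T]]\le z^{opt}(\mu),\qquad\limsup_T\mathbb E_\mu[\bar z_l[T]]\le0\quad(l\ge1).$$

Define

$$E_{\rm dpp}(c_0)=\sup_{\theta>0}\ \inf_{\lambda\in\mathbb R_+^L}-\Lambda(\theta,\theta\lambda).$$

Formally, this restricts the scale to multiples of $u_0$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold.

(a) Drift-plus-penalty, with $V=\sqrt t$ in slot $t$, is consistent. It satisfies $\|Q[T]\|=O(T^{3/4})$ uniformly over sample paths. Its constrained exponent is at least $E_{\rm dpp}(c_0)$, simultaneously for all $P$ and $c_0$.

(b) An algorithm has constrained exponent at most $E_{\rm dpp}(c_0+)$ if either

1. its queues (3) satisfy $\|Q[T]\|=o(T)$ uniformly over sample paths, or
2. it is consistent and $L=1$.

The proof is in Appendix B. The function $E_{\rm dpp}$ is convex and nondecreasing, so the two bounds agree except at one value of $c_0$ at most. Thus $E_{\rm dpp}$ is the exact exponent of drift-plus-penalty for every $L$. For one constraint, it is the best exponent of any consistent algorithm.

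## VI. Applications

### A. Dynamic server scheduling

The example of [1] has three queues with Bernoulli arrivals of means $(0.5,0.7,0.4)$, which we take to be independent. The service vectors $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$ cost 1, 1 and 2 units of energy. Here $z_0$ is energy, $z_l$ is arrivals minus service, and $z^{opt}=1.1$.

Let $\psi_l$ be the log moment generating function of the arrivals to queue $l$. We claim that, for $0<\varepsilon\le0.1$,

$$E^*(c^\varepsilon)=\max_{\tau\ge0}\big[(1.1+3\varepsilon)\tau-\psi_2(\tau)-\psi_3(\tau)\big]=10\varepsilon^2+O(\varepsilon^3).$$

All three options tie in the direction $(1,0,1,1)$, and the bracket equals $-\Lambda$ at $\tau(1,0,1,1)$. This proves the upper bound.

For the lower bound, let $\tau$ be the maximizer and put $\theta^*=\tau(1,0,1,1)$. We have $\tau\le1$ because $\psi_2'(1)+\psi_3'(1)>1.5$. Take any $\theta\ge0$ with coordinate sum $3\tau$. For $l=1,2,3$, write

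$$\psi_l(\theta_l)-\psi_l(\theta_l^*)=m_l(\theta_l-\theta_l^*).$$

The mean value theorem gives $m_2\in[0.7,1]$ and $m_3\in[0.4,1]$. Hoeffding's lemma gives $m_1\le\frac12+\frac38<0.9$.

Put $y=(m_2+m_3-1.1)/3$. Bound the minimum in $g$ by the mixture of the three options with probabilities $(1-m_3+y,\ 1-m_2+y,\ 0.1+y)$. Since all options tie at $\theta^*$,

$$\Lambda(\theta)-\Lambda(\theta^*)\le(y-\varepsilon)\,\mathbf1\cdot(\theta-\theta^*)+(m_1-0.9)\theta_1\le0.$$

So the constant scale $1/(3\tau)$ attains the upper bound. For small $\varepsilon$, the optimal coefficient of $\log(1/\delta)$ is about $0.1/\varepsilon^2$.

### B. Separating examples

In each example, the states are *common* or *rare*. The rare states have total probability $p<1/4$, and states of the same kind are equally likely. Put $N=\log(2/p)$ and $E_p=\frac12\log\frac1{4p}$.

Rare slots form a majority with probability at most $(4p)^{T/2}$. A rule that succeeds whenever they do not therefore has exponent at least $E_p$. For upper bounds, keeping one term in the expectation defining $\Lambda$ gives

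$$g(u,w)\le s(u)\Big(\log\frac1{P(w)}-E(s)\Big).\tag{12}$$

**Example 1 (causality, $L=1$).** One common state has options $(0,0)$ and $\pm(1,-1)$. Two rare states force $(1,-1)$ and $(-1,1)$, respectively. Let $c=c^\varepsilon=(\varepsilon,\varepsilon)$, with $\varepsilon<1$.

A scheduler that sees all $T$ events can cancel rare slots with common ones, so it achieves $E_p$.

Now let $s$ be concave, with $E=E(s)>0$. By (12), $1-\varepsilon\le s(u)(N-E)$ at both ends of $\Delta$, and hence at its midpoint. At the midpoint, $g\equiv-\varepsilon$, so $Es(u)\le\varepsilon$. Together these give $E\le\varepsilon N$. By Theorem 1, every causal algorithm has exponent at most $\varepsilon N$.

**Example 2 (finite memory, $L=2$).** Let

$$v_1=(0,1,1),\quad v_2=(2,0,0),\quad v_3=(0,1,-1),\quad v_4=(0,-1,1).$$

Common state $j\in\{1,2\}$ has options $\{-v_j,-v_3,-v_4\}$. Rare state $j\in\{3,4\}$ has options $\{v_j,v_1,v_2\}$. Take $c=\varepsilon\mathbf1$, with $\varepsilon<1/3$. Rescaling $z_0$ puts these thresholds in the form $c^\varepsilon$.

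Consider the following causal rule. If an unmatched earlier slot of the other kind exists, match it and cancel its vector. Otherwise play the first listed option. Unmatched slots are all of one kind, and unmatched common slots contribute nonpositive vectors. So the rule achieves $E_p$.

Let $s$ be linear, with $E=E(s)>0$. Apply (12) to states 1 through 4 with the respective directions

$$(1,0,0),\quad(0,1,1),\quad(\tfrac12,1,0),\quad(\tfrac12,0,1).$$

The first two directions sum to $\mathbf1$, as do the last two. Hence

$$s(\mathbf1)(E-\log4)\le3\varepsilon,\qquad2-3\varepsilon\le s(\mathbf1)N.$$

By Theorem 2, finite memory gives exponent at most $\log4+3\varepsilon N$. With $\varepsilon=1/N$ and $p\to0$, this stays bounded while $E_p\to\infty$.

**Example 3 (unknown statistics, $L=1$).** The common state has options $(0,0)$ and $(\gamma,-1)$, where $0<\gamma<1$. The rare state has options $(1,0)$ and $(0,1)$. Let $c_0=\gamma$. Always playing the second option achieves $E_p$.

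The choices $\lambda=0$ and $\lambda=1$ give

$$E_{\rm dpp}(c_0)\le\sup_{\theta>0}\min\Big\{\theta c_0,\ \log\frac1p-\theta(1-c_0)\Big\}=c_0\log\frac1p.$$

This holds for all $c_0\in(0,1)$. By Theorem 3, every consistent algorithm has constrained exponent at most $\gamma\log(1/p)$, which tends to zero with $\gamma$.

**Example 4 (case 2 of Theorem 3 needs $L=1$).** The common state has options $(0,-1,0)$ and $(-1,-1,1)$. The rare state has options $(1,0,-1)$ and $(0,1,-1)$. Let $c_0=0$. Play the second option whenever both constraint sums would remain nonpositive.

Let $S_t$ be the number of rare slots minus the number of common slots up to time $t$. The first option is used $R=\max_{0\le t\le T}S_t-\min_{0\le t\le T}S_t$ times. The total cost is $R$ minus the number of common slots.

Any feasible schedule uses the first option at least $|S_T|$ times, and $R=|S_T|+o(T)$ under every i.i.d. law. So the rule is consistent. Also, $R$ is at most the larger of the two slot counts, so the rule achieves $E_p$.

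In contrast, the choices $\lambda=(0,1)$ and $\lambda=(1,0)$ give

$$E_{\rm dpp}(c_0)\le(1-c_0)\log\frac1{1-p}+c_0\log\frac1p\quad\text{for }0<c_0<1.$$

Thus $E_{\rm dpp}(0+)\le-\log(1-p)$.

## VII. Conclusions

At high confidence, the optimal sample path convergence time is determined by one convex and one concave scale. With one constraint, a single linear scale replaces them, and a variant of drift-plus-penalty approaches the optimum. With two or more constraints, unbounded memory can be necessary.

The results concern a fixed tolerance as $\delta\to0$. We have not determined the best exponent for algorithms tuned to a given horizon or confidence level. The best exponent of consistent algorithms for $L\ge2$ also remains open.

## Appendix A: Proof of Theorem 2

*Achievability.* Let $V\ge1$, $\theta[t]=Q[t]/V$ and $d=\operatorname{diam}\Theta$. Projection is nonexpansive, and rounding increases a squared distance by at most $2d+1$. So for $q\in V\Theta$,

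$$\|Q[t+1]-q\|^2\le\|Q[t]-q\|^2+2(Q[t]-q)\cdot(z[t]-c)+B^2+2d+1.$$

Sum over $t$, with $q$ equal to the $l$-th vertex of $V\Theta$. This gives

$$\frac{X_l[T]}{a_l}\le M[T]+\frac{Vd^2}2+\frac{(B^2+2d+1)T}{2V}.$$

Since $\Lambda\le-E(s)$ on $\Theta$, Lemma 1 gives the claim.

*Converse.* Suppose the exponent exceeds $E>0$. Under each $\mu\in\mathcal P$, the memory is a finite Markov chain. All these chains have the same transition graph, because the laws have the same null sets.

Fix a closed communicating class that is reached with positive probability. Redefine $x(\mu)$ as the stationary mean of $z[t]-c$ on this class under $\mu$. Inequality (7) still holds.

In the setting of Lemma 4, the chain enters this class by some fixed time with positive probability, independently of $n$. On this event, the ergodic theorem for finite chains gives $X[T]/n\to x(\mu)+rx(\nu)$ in probability. Since $P_n(\mathcal E_T)\to0$,

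$$x(\mu)+rx(\nu)\le0\quad\text{whenever }k(\mu)+rk(\nu)\le0.$$

Define $a_l=\inf_{k(\mu)<0}x_l(\mu)/k(\mu)$. The case $r=0$ shows that $a\ge0$.

We claim that $x(\nu)\le k(\nu)a$ for every $\nu$. If $k(\nu)<0$, this follows from the definition of $a$. If $k(\nu)=0$, it is the case $r=0$. If $k(\nu)>0$, take $r=-k(\mu)/k(\nu)$ for each $\mu$ with $k(\mu)<0$.

By (7), the linear function $s(u)=a\cdot u$ satisfies (9). Lemma 5 gives $E\le E_{\rm lin}(c+)$. ∎

## Appendix B: Proof of Theorem 3

(a) Write $y[t]=(z_1[t],\ldots,z_L[t])$ and $\lambda[t]=Q[t]/\sqrt t$. From (3),

$$\|Q[t+1]\|^2\le\|Q[t]\|^2+B^2+2Q[t]\cdot y[t].\tag{13}$$

Comparison with the option in Assumption 2 gives $Q[t]\cdot y[t]\le2B\sqrt t$. Hence $\|Q[T+1]\|^2\le B^2T+4BT^{3/2}$. Since $T\bar z_l[T]\le Q_l[T+1]$, the constraint violations vanish uniformly.

Divide (13) by $2\sqrt t$ and sum. Because $Q[1]=0$ and $t^{-1/2}$ decreases, summation by parts gives $\sum_{t\le T}\lambda[t]\cdot y[t]\ge-B^2\sqrt T$. Therefore

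$$X_0[T]\le\sum_{t=1}^Tg((1,\lambda[t]),w[t])+B^2\sqrt T.$$

Taking expectations under $\mu$ and using (5) proves consistency.

For $\theta>0$, put $E=\inf_\lambda-\Lambda(\theta,\theta\lambda)$. Lemma 1, with weights $\theta(1,\lambda[t])$, gives

$$\Pr(X_0[T]>0)\le\exp(-ET+\theta B^2\sqrt T).$$

The algorithm does not depend on $\theta$, so we may take the supremum over $\theta$.

(b) Suppose the constrained exponent exceeds $E>0$. Apply Lemma 4 at thresholds $(c_0,\eta,\ldots,\eta)$ and let $\eta\downarrow0$. This gives (8) at $c=(c_0,0,\ldots,0)$, together with $\mathbb E_n[X_0[T]]\le o(n)$.

Put $v(\mu)=\sup_{\lambda\ge0}g_\mu(1,\lambda)=z^{opt}(\mu)-c_0$. We claim that

$$v(\mu)+rv(\nu)\le0\quad\text{whenever }r\ge0\text{ and }k(\mu)+rk(\nu)\le0.\tag{14}$$

In case 1, the sum of $z_l$ over either phase is at most the queue at the end of that phase, which is $o(n)$. So for fixed $\lambda,\lambda'\ge0$,

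$$\mathbb E_n[X_0[T]]\ge n\,g_\mu(1,\lambda)+\lfloor rn\rfloor g_\nu(1,\lambda')-o(n).$$

Dividing by $n$ and taking suprema proves (14).

In case 2, consistency gives $x_0(\mu)\le v(\mu)$ and $x_1(\mu)\le0$ for every $\mu$. By (7), $g_\mu(1,\lambda)\le x_0(\mu)+\lambda x_1(\mu)$. It follows that $x_0(\mu)=v(\mu)$. If $x_1(\mu)<0$, every maximizing sequence of multipliers tends to zero, so also $v(\mu)=g_\mu(1,0)$.

If $r=0$ or $x_1(\nu)<0$, then (8) with $u=(1,0)$ proves (14). Otherwise $r>0$ and $x_1(\nu)=0$. Apply (8) with the phases reversed and ratio $1/r$. This gives $v(\nu)+g_\mu(1,\lambda)/r\le0$ for every $\lambda$, which again proves (14).

Finally, let $a=\inf_{k(\mu)<0}v(\mu)/k(\mu)$. As in Appendix A, (14) gives $a\ge0$ and

$$g_\nu(1,\lambda)\le v(\nu)\le a\,k(\nu)\quad\text{for all }\nu\text{ and }\lambda.$$

Repeat the proof of Lemma 5 with $f=\theta\,(g((1,\lambda),\cdot)-\eta)$ and $\theta=1/(a+\eta/E)$. It gives $E_{\rm dpp}(c_0+\eta)\ge E$ for every $\eta>0$. ∎
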